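\documentclass[11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}

\DeclareMathOperator{\MGW}{MGW}
\DeclareMathOperator{\LGW}{LGW}
\DeclareMathOperator{\GW}{GW}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ecc}{ecc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Pio}{\Pi_{\mathrm{o}}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\weakly}{\rightharpoonup}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
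\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Sharp Error Bounds for the Multi-marginal Approximation\\ of the Linear Gromov--Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Beier and Beinert showed that the solutions of a three-marginal Gromov--Wasserstein (GW) problem with a small parameter $\eps$ accumulate at optimal plans of the linear GW distance. We quantify this approximation for arbitrary compact metric measure spaces. If the reference is a GW barycenter in which the two inputs have weights $\rho_1$ and $\rho_2$, the squared linear distance is recovered up to the factor $1+\eps(1/\rho_1+1/\rho_2)$. For barycenters of three or more spaces, this factor is optimal for every $\eps$ and all weights. The plans converge up to isometries, and for finite inputs the approximation is exact below an explicit threshold. For an arbitrary reference, every three-marginal solution is an exact linear GW plan for a second reference at distance $O(\eps)$. For the original reference, however, the convergence can be arbitrarily slow, and the plans may have no limit.
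\end{abstract}

\section{Introduction}

The Gromov--Wasserstein (GW) distance \cite{Mem} compares two metric measure spaces by searching for a coupling that distorts distances as little as possible. Each evaluation is a non-convex quadratic problem, so comparing all pairs in a large collection is expensive. The linear GW distance (LGW) of Beier, Beinert, and Steidl \cite{BBSlin} reduces this effort by matching every input to one reference space. It is modeled on linear optimal transport \cite{Wang} and uses Sturm's tangent spaces \cite{Sturm}. The reference recommended in \cite{BBSlin} is a GW barycenter of the inputs. Later developments include a partial version \cite{Bai} and tangential barycenter iterations \cite{BBtan}.

Multi-marginal GW transport \cite{BBSmulti} couples several spaces at once and characterizes their barycenters. In \cite{BB}, Beier and Beinert relate it to LGW. They couple the reference with two inputs, give the distortion between the inputs a weight $\eps$, and prove that all accumulation points of the solutions for $\eps\to0$ are optimal for LGW. Their theorem follows the analogous result of Nenna and Pass \cite{NP} for optimal transport (OT), where the rescaled optimal values are also shown to $\Gamma$-converge. Both results are qualitative, and we are not aware of a later error bound for the GW problem.

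In this paper, we prove such bounds and determine their limits.
\begin{itemize}
\item For a barycentric reference, the relative error is at most $\eps(1/\rho_1+1/\rho_2)$, without any assumption on dimension, densities, or uniqueness. The plans converge up to isometries, and they are exact for finite inputs and small $\eps$. Other references incur an explicit additive term (Theorem~\ref{thm:main}). For small $\eps$, the relative error of the average over all pairs is at most $2\eps$ (Theorem~\ref{thm:mean}).
\item Under the hypotheses of \cite{BB} alone, each solution is exactly optimal for LGW once the reference is moved by $O(\eps)$ (Theorem~\ref{thm:move}). If all three spaces are finite, the rate $O(\eps)$ holds for every reference (Proposition~\ref{prop:finite}).
\item The constant $1/\rho_1+1/\rho_2$ and the order $\eps$ are optimal (Theorem~\ref{thm:sharp}). For general spaces, no rate exists, and the accumulation points in \cite{BB} cannot be replaced by a limit (Theorem~\ref{thm:slow}).
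\end{itemize}

The upper bounds rest on a quadratic growth property of the GW objective at a barycenter, which has known counterparts elsewhere. In OT, the maps from a Wasserstein barycenter to its inputs average to the identity \cite{AC}, which makes them Lipschitz, and Lipschitz optimal maps yield quadratic growth \cite{Gigli,LN}. See \cite{Ford} for recent growth estimates of a different type. On manifolds, the cut locus of a Fr\'echet mean carries no mass \cite{LB}, and extendable geodesics give rates for empirical barycenters \cite{LPRS}. We obtain the growth property by keeping a remainder term in the gluing argument of \cite{BBSmulti}.

\section{Linear Gromov--Wasserstein and Barycenters}

This section fixes the notation and recalls the two results that we build on. An \emph{mm-space} $\XX=(X,d_X,\mu)$ is a compact metric space with a Borel probability measure of full support. We write $\Pi(\mu_1,\dots,\mu_N)$ for the weakly compact set of plans with marginals $\mu_1,\dots,\mu_N$, and $P_\bullet$ for coordinate projections. For a plan $\gamma$, let $\langle\cdot,\cdot\rangle_\gamma$ and $\|\cdot\|_\gamma$ be the inner product and norm of $L^2(\gamma\otimes\gamma)$. The metric of each factor is regarded as an element of this space through its own coordinates. With $\YY=(Y,d_Y,\nu)$, the \emph{GW distance} reads
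\[
  \GW(\XX,\YY)\coloneqq\min_{\pi\in\Pi(\mu,\nu)}\|d_X-d_Y\|_\pi .
\]
It satisfies the triangle inequality \cite{Mem}, and its minimizers form the set $\Pio(\XX,\YY)$. Finitely many plans with a common marginal on a space $S$ can always be realized as marginals of one plan in which they share the $S$-coordinate, for instance conditionally independently. We call any such plan a \emph{gluing} along $S$.

Fix a reference $\Sp=(S,d_S,\sigma)$. For $\pi\in\Pi(\sigma,\mu,\nu)$, consider the weakly continuous, non-negative functionals
\begin{align*}
  A_X(\pi)&\coloneqq\|d_S-d_X\|_\pi^2-\GW^2(\Sp,\XX), & A(\pi)&\coloneqq A_X(\pi)+A_Y(\pi),\\
  A_Y(\pi)&\coloneqq\|d_S-d_Y\|_\pi^2-\GW^2(\Sp,\YY), & B(\pi)&\coloneqq\|d_X-d_Y\|_\pi^2 .
\end{align*}
We call $\pi$ \emph{feasible} if $A(\pi)=0$. The \emph{linear GW distance} is defined by
\begin{equation}\label{eq:LGW}
  L\coloneqq\LGW^2_{\Sp}(\XX,\YY)\coloneqq\min\{B(\pi):\pi\text{ feasible}\}.
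\end{equation}
We follow the normalization of \cite{BBSlin}; in \cite{BB}, the value $L$ itself is denoted by $\LGW$. The triangle inequality in $L^2$ gives $\sqrt L\le\GW(\Sp,\XX)+\GW(\Sp,\YY)$.

The three-marginal problem of \cite{BB} is
\begin{equation}\label{eq:MGW}
  \MGW_\eps(\Sp,\XX,\YY)\coloneqq\min_{\pi\in\Pi(\sigma,\mu,\nu)}
  \|d_S-d_X\|_\pi^2+\|d_S-d_Y\|_\pi^2+\eps\|d_X-d_Y\|_\pi^2 .
\end{equation}
Throughout, $\pi_\eps$ is an arbitrary solution. Gluing optimal plans shows that $\MGW_0=\GW^2(\Sp,\XX)+\GW^2(\Sp,\YY)$. For $\eps>0$, the resulting approximation of $L$ is
\begin{equation}\label{eq:Leps}
  L_\eps\coloneqq\frac{\MGW_\eps-\MGW_0}{\eps}
  =\min_\pi\Bigl(B(\pi)+\frac{A(\pi)}{\eps}\Bigr)
  =B(\pi_\eps)+\frac{A(\pi_\eps)}{\eps}\le L .
\end{equation}

\begin{theorem}[Qualitative Approximation, {\cite[Thm~3.4]{BB}}]\label{thm:BB}
Each weak accumulation point of $\pi_\eps$ for $\eps\to0$ is feasible and attains the minimum in \eqref{eq:LGW}.
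\end{theorem}

By compactness and \eqref{eq:Leps}, it follows that $L_\eps\to L$.

Now let $\XX_i=(X_i,d_i,\mu_i)$, $i=1,\dots,N$, be mm-spaces with weights $\rho_i>0$ summing to one. A \emph{barycenter} is a minimizer, among all mm-spaces, of $F(\Sp)\coloneqq\sum_i\rho_i\GW^2(\Sp,\XX_i)$. Put
\[
  \bar d\coloneqq\sum_{i=1}^N\rho_id_i,\qquad
  V\coloneqq\min_{\pi\in\Pi(\mu_1,\dots,\mu_N)}\sum_{i<j}\rho_i\rho_j\|d_i-d_j\|_\pi^2 .
\]
For $\gamma\in\Pi(\sigma,\mu_1,\dots,\mu_N)$, expanding the squares yields
\begin{equation}\label{eq:var}
  \sum_{i=1}^N\rho_i\|d_S-d_i\|_\gamma^2
  =\|d_S-\bar d\|_\gamma^2+\sum_{i<j}\rho_i\rho_j\|d_i-d_j\|_\gamma^2
  \ge\|d_S-\bar d\|_\gamma^2+V .
\end{equation}

\begin{theorem}[Free-Support Barycenter, {\cite[Thm~5.1 and its proof]{BBSmulti}}]\label{thm:bary}
The minimum of $F$ is $V$. If $\pi$ attains $V$, then $(\supp\pi,\bar d,\pi)$ is a barycenter, and $(\id,P_{X_i})_\#\pi$ is an optimal plan from it to $\XX_i$.
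\end{theorem}

Indeed, \eqref{eq:var} gives $F\ge V$, and the weighted cost of the stated plans is $V$. We measure how far a reference is from being a barycenter by the \emph{deficit} $\Delta(\Sp)\coloneqq F(\Sp)-V$.

\begin{example}\label{ex:deficit}
For every barycenter $\Sp^*$, we have $\Delta(\Sp)\le\GW^2(\Sp,\Sp^*)$. To see this, glue optimal plans from $\Sp^*$ to $\Sp$ and to all $\XX_i$. Applied to $\Sp^*$, relation \eqref{eq:var} shows that $d_{S^*}=\bar d$ almost everywhere and that the sum over $i<j$ equals $V$. Applied to $\Sp$, it then gives $F(\Sp)\le\GW^2(\Sp,\Sp^*)+V$.
\end{example}

\section{Multi-marginal Error Bounds}

We first treat references at or near a barycenter and then deduce a result for arbitrary references. If a gluing contains two copies of the same space, a star marks the metric evaluated in the second copy.

\begin{lemma}[Quadratic Growth]\label{lem:growth}
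Let $\gamma$ be a gluing along $S$ of $\pi\in\Pi(\sigma,\mu_i)$ and $\pi^*\in\Pio(\Sp,\XX_i)$, and let $E\coloneqq\|d_S-d_i\|_\pi^2-\GW^2(\Sp,\XX_i)$. Then
\[
  \|d_i-d_i^*\|_\gamma\le\sqrt{\frac{E}{\rho_i}}+\frac{2}{\rho_i}\sqrt{\Delta(\Sp)} .
\]
\end{lemma}

\begin{proof}
Glue to $\gamma$ an optimal plan between $\Sp$ and $\XX_j$ for each $j\ne i$, and set $f\coloneqq d_S-\sum_{j\ne i}\rho_jd_j$. Using \eqref{eq:var} once with each copy of $X_i$, we obtain
\[
  \|f-\rho_id_i^*\|^2\le\Delta(\Sp)
  \qquad\text{and}\qquad
  \|f-\rho_id_i\|^2\le\Delta(\Sp)+\rho_iE .
\]
The triangle inequality gives $\rho_i\|d_i-d_i^*\|\le2\sqrt{\Delta(\Sp)}+\sqrt{\rho_iE}$.
\end{proof}

\begin{theorem}[Error Bound]\label{thm:main}
Let $\XX=\XX_1$, $\YY=\XX_2$, and $\kappa\coloneqq1/\rho_1+1/\rho_2$. For every mm-space $\Sp$ and every $\eps>0$,
\begin{equation}\label{eq:main}
  \sqrt{L_\eps}\le\LGW_{\Sp}(\XX,\YY)\le\sqrt{(1+\kappa\eps)L_\eps}+2\kappa\sqrt{\Delta(\Sp)} .
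\end{equation}
If $\Sp$ is a barycenter of $\XX_1,\dots,\XX_N$, and $\pi^*$ is any feasible plan, the following holds.
\begin{enumerate}[(i)]
\item We have $B(\pi^*)=L$ and $L_\eps\le L\le(1+\kappa\eps)L_\eps$.
\item We have $A(\pi_\eps)\le4\kappa\eps^2L$, and every gluing $\gamma$ of $\pi_\eps$ and $\pi^*$ along $S$ satisfies
\[
  0\le\sqrt L-\sqrt{B(\pi_\eps)}\le\|d_X-d_X^*\|_\gamma+\|d_Y-d_Y^*\|_\gamma\le2\kappa\eps\sqrt L .
\]
\item There are measure-preserving isometries $I_\eps$ of $\XX$ and $J_\eps$ of $\YY$ with $(\id\times I_\eps\times J_\eps)_\#\pi_\eps\weakly\pi^*$ as $\eps\to0$.
\item Let $X$ and $Y$ be finite with diameters at most $D$. Assume that distinct values of $d_X$ differ by at least $g>0$, and likewise for $d_Y$. If $2D\eps<g\min\{\rho_1,\rho_2\}$, then $L_\eps=L$, and \eqref{eq:LGW} and \eqref{eq:MGW} have the same minimizers.
\end{enumerate}
\end{theorem}

\begin{proof}
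Let $\pi\in\Pi(\sigma,\mu,\nu)$ be arbitrary, let $\pi^*$ be feasible, and glue them along $S$. Set
\[
  u\coloneqq d_X-d_X^*,\qquad v\coloneqq d_Y-d_Y^*,\qquad w\coloneqq d_X^*-d_Y^*,
\]
so that $B(\pi^*)=\|w\|^2$ and $B(\pi)=\|w+u-v\|^2$. Lemma~\ref{lem:growth} and the Cauchy--Schwarz inequality imply
\begin{equation}\label{eq:key}
  \bigl|\sqrt{B(\pi^*)}-\sqrt{B(\pi)}\bigr|\le\|u\|+\|v\|\le\sqrt{\kappa A(\pi)}+2\kappa\sqrt{\Delta(\Sp)} .
\end{equation}
By Cauchy--Schwarz again, $\sqrt B+\sqrt{\kappa A}\le\sqrt{1+\kappa\eps}\,\sqrt{B+A/\eps}$. With $\pi=\pi_\eps$ and \eqref{eq:Leps}, this proves \eqref{eq:main}. From now on, let $\Delta(\Sp)=0$.

(i) By \eqref{eq:key}, $B$ is constant on the feasible plans. The inequalities are a special case of \eqref{eq:main}.

(ii) Combining \eqref{eq:Leps} and \eqref{eq:key}, we get
\[
  A(\pi_\eps)\le\eps\bigl(L-B(\pi_\eps)\bigr)
  \le2\eps\sqrt L\bigl(\sqrt L-\sqrt{B(\pi_\eps)}\bigr)
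  \le2\eps\sqrt{\kappa L\,A(\pi_\eps)} .
\]
Hence $A(\pi_\eps)\le4\kappa\eps^2L$. Inserting this into \eqref{eq:key} gives the second claim.

(iii) If $\pi$ is feasible, then $u=v=0$ almost everywhere. By continuity, $d_X(x_1,x_2)=d_X(x_1^*,x_2^*)$ for any two points $(x_1,x_1^*)$ and $(x_2,x_2^*)$ in the support of the induced coupling of $\mu$ with itself. This support projects onto $X$ in both coordinates, so it is the graph of a measure-preserving isometry $I$. The same holds on $Y$ with an isometry $J$, whence $\pi^*=(\id\times I\times J)_\#\pi$. By Theorem~\ref{thm:BB}, every sequence $\eps_n\to0$ has a subsequence along which $\pi_{\eps_n}$ tends to such a feasible $\pi$, and then $(\id\times I\times J)_\#\pi_{\eps_n}\weakly\pi^*$. In a metric for the weak topology, the distance from $\pi^*$ to the set of isometric images of $\pi_\eps$ thus tends to zero.

(iv) Take $\pi=\pi_\eps$. Pointwise, we have $|w|\le D$, $|u|\le u^2/g$, and $|v|\le v^2/g$. Therefore, by Lemma~\ref{lem:growth},
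\[
  \frac{A(\pi_\eps)}{\eps}\le L-B(\pi_\eps)\le-2\langle w,u-v\rangle
  \le\frac{2D}{g}\bigl(\|u\|^2+\|v\|^2\bigr)
  \le\frac{2D}{g\min\{\rho_1,\rho_2\}}A(\pi_\eps).
\]
The assumption on $\eps$ forces $A(\pi_\eps)=0$. By (i), $L_\eps=L$, and both sets of minimizers equal the set of feasible plans.
\end{proof}

\begin{remark}
For connected graphs with the shortest-path metric and $\rho_i=1/N$, part (iv) applies to all $\eps<1/(2ND)$, whatever the vertex masses are. Barycenters computed with a prescribed number of points need not minimize $F$ among all mm-spaces. They are covered by \eqref{eq:main} and Example~\ref{ex:deficit}, but in general not by (i)--(iv).
\end{remark}

For equal weights, $\kappa=2N$. This growth in $N$ cannot be avoided for a single pair, but for small $\eps$ it disappears on average. Write $L^{ij}$ and $L^{ij}_\eps$ for the values belonging to the inputs $\XX_i$ and $\XX_j$.

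\begin{theorem}[Mean Error]\label{thm:mean}
Let $\Sp$ be a barycenter, $\rho\coloneqq\min_i\rho_i$, and $\Lambda\coloneqq1+1/\eps-1/\rho$. If $\Lambda>0$, then
\[
  \sum_{i,j=1}^N\rho_i\rho_j\bigl(L^{ij}-L_\eps^{ij}\bigr)\le\frac1\Lambda\sum_{i,j=1}^N\rho_i\rho_jL^{ij}.
\]
For $\eps\le\rho/2$, the factor $1/\Lambda$ is at most $2\eps$.
\end{theorem}

\begin{proof}
Glue along $S$ a plan in $\Pio(\Sp,\XX_i)$ for each $i$ and a solution of \eqref{eq:MGW} for each unordered pair $\{i,j\}$ with $i\ne j$. Let $d_i^*$ and $d_{ij}$ denote $d_i$ evaluated in the respective copies of $X_i$, and put $d_{ii}\coloneqq d_i^*$. Set
\[
  u_{ij}\coloneqq d_{ij}-d_i^*,\qquad f_j\coloneqq d_j^*-d_S,\qquad
  A_{ij}\coloneqq\|d_S-d_{ij}\|^2-\|d_S-d_i^*\|^2 .
\]
Since $\|d_{ij}\|=\|d_i^*\|$, we have $A_{ij}=-2\langle u_{ij},d_S\rangle$. Theorem~\ref{thm:main}(i) gives $L^{ij}=\|f_i-f_j\|^2$, and Lemma~\ref{lem:growth} gives $\|u_{ij}\|^2\le A_{ij}/\rho$. Consequently,
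\begin{align*}
  L^{ij}-L_\eps^{ij}
  &=2\langle u_{ij},d_j^*\rangle+2\langle u_{ji},d_i^*\rangle+2\langle u_{ij},u_{ji}\rangle-(A_{ij}+A_{ji})/\eps\\
  &\le\bigl(2\langle u_{ij},f_j\rangle-\Lambda A_{ij}\bigr)+\bigl(2\langle u_{ji},f_i\rangle-\Lambda A_{ji}\bigr).
\end{align*}
Applied to $d_1^*,\dots,d_N^*$, inequality \eqref{eq:var} shows $\sum_i\rho_if_i=0$. Applied to $d_{1j},\dots,d_{Nj}$, it then shows that $\bar u_j\coloneqq\sum_i\rho_iu_{ij}$ satisfies $\|\bar u_j\|^2\le\sum_i\rho_iA_{ij}$. The weighted sum of the errors is thus at most
\[
  2\sum_j\rho_j\bigl(2\langle\bar u_j,f_j\rangle-\Lambda\|\bar u_j\|^2\bigr)
  \le\frac2\Lambda\sum_j\rho_j\|f_j\|^2
  =\frac1\Lambda\sum_{i,j}\rho_i\rho_j\|f_i-f_j\|^2 . \qedhere
\]
\end{proof}

We return to three arbitrary mm-spaces. Problem \eqref{eq:MGW} is itself a barycenter problem, and so Theorem~\ref{thm:main} also applies here. To relate the error to the dependence of LGW on its reference, define
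\[
  \Omega(r)\coloneqq\sup\bigl\{L-\LGW^2_{\Sp'}(\XX,\YY):\GW(\Sp,\Sp')\le r\bigr\}.
\]

\begin{theorem}[Arbitrary Reference]\label{thm:move}
Let $\Sp,\XX,\YY$ be mm-spaces, $G\coloneqq\GW(\Sp,\XX)+\GW(\Sp,\YY)$, and $\eps>0$. Set
\[
  \Sp_\eps\coloneqq\Bigl(\supp\pi_\eps,\ \frac{d_S+\eps d_X+\eps d_Y}{1+2\eps},\ \pi_\eps\Bigr).
\]
Then $(\id,P_X,P_Y)_\#\pi_\eps$ is an optimal LGW plan for the reference $\Sp_\eps$, and
\[
  \LGW^2_{\Sp_\eps}(\XX,\YY)=B(\pi_\eps),\qquad\GW(\Sp,\Sp_\eps)\le G\eps .
\]
Moreover, for all $r>0$,
\begin{equation}\label{eq:twosided}
  \Omega(r)-\frac{4Gr+8r^2}{\eps}\le L-L_\eps\le\Omega(G\eps).
\end{equation}
\end{theorem}

\begin{proof}
Give $\XX,\YY,\Sp$ the weights $(\eps,\eps,1)/(1+2\eps)$. The objective defining $V$ is then $\eps/(1+2\eps)^2$ times the objective in \eqref{eq:MGW}. By Theorem~\ref{thm:bary}, $\Sp_\eps$ is a barycenter of these three spaces, and the stated plan is feasible for it. By Theorem~\ref{thm:main}(i), this plan is optimal.

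Write $a\coloneqq\GW(\Sp,\XX)$ and $b\coloneqq\GW(\Sp,\YY)$. We have $B(\pi_\eps)\ge\GW^2(\XX,\YY)\ge(a-b)^2$ and $A(\pi_\eps)\le\eps L\le\eps G^2$. The parallelogram law yields
\[
  \|d_X+d_Y-2d_S\|_{\pi_\eps}^2=2a^2+2b^2+2A(\pi_\eps)-B(\pi_\eps)\le(1+2\eps)G^2 .
\]
Coupling $\Sp_\eps$ with $\Sp$ through $P_S$, we obtain $\GW(\Sp,\Sp_\eps)\le\frac{\eps}{1+2\eps}\|d_X+d_Y-2d_S\|_{\pi_\eps}\le G\eps$. Since $L_\eps\ge B(\pi_\eps)$, the upper bound in \eqref{eq:twosided} follows.

For the lower bound, let $\GW(\Sp,\Sp')\le r$. Glue an optimal LGW plan for $\Sp'$ with a plan in $\Pio(\Sp',\Sp)$, and let $\pi$ be the marginal on $S\times X\times Y$. Then $\|d_S-d_X\|_\pi\le r+\GW(\Sp',\XX)\le a+2r$, and similarly $\|d_S-d_Y\|_\pi\le b+2r$. Hence $A(\pi)\le4Gr+8r^2$, while $B(\pi)=\LGW^2_{\Sp'}(\XX,\YY)$. Testing \eqref{eq:Leps} with $\pi$ completes the proof.
\end{proof}

The choice $r=\eps^2$ in \eqref{eq:twosided} characterizes the references with a polynomial rate: $L-L_\eps=O(\eps^p)$ for some $p>0$ if and only if $\Omega(r)=O(r^q)$ for some $q>0$. For finite spaces, standard arguments from parametric quadratic programming, cf.\ \cite{Bank}, always give $p=1$.

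\begin{proposition}[Finite Spaces]\label{prop:finite}
Let $S$, $X$, and $Y$ be finite. Then the solution set of \eqref{eq:MGW} converges in the Hausdorff distance, at the rate $O(\eps)$, to a set of minimizers of \eqref{eq:LGW}. In particular, $L-L_\eps=O(\eps)$.
\end{proposition}

\begin{proof}
The objective in \eqref{eq:MGW} is a quadratic function on a polytope, with coefficients affine in $\eps$. Call a face $Q$ \emph{regular} at $\eps$ if the Hessian is non-degenerate on its direction space. Vertices count as regular. On the affine hull of a regular face, the objective has a unique stationary point $p_Q(\eps)$, which is rational in $\eps$ by Cramer's rule.

Let a solution $\pi$ lie in the relative interior of a face $R$. The Hessian is positive semi-definite along $R$. The points of $R$ that are stationary on its affine hull form a polytope $C\ni\pi$. The objective is constant on $C$, so $C$ consists of solutions. Let $p$ be a vertex of $C$, lying in the relative interior of a face $Q\subset R$. By semi-definiteness, a null direction $h\neq0$ of the Hessian along $Q$ would be a null direction along $R$. This would give $p\pm th\in C$ for small $t$, which is impossible. Hence $Q$ is regular and $p=p_Q(\eps)$.

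The solution set is therefore the union of those sets $\conv\{p_Q(\eps):Q\in\mathcal Q\}$, with $\mathcal Q$ a collection of regular faces, that consist of solutions. For each of the finitely many $\mathcal Q$, the parameters $\eps$ for which it qualifies form a semialgebraic set by the Tarski--Seidenberg theorem, that is, a finite union of points and intervals. So the same collections qualify on some interval $(0,\eps_0)$. The corresponding rational functions $p_Q$ are bounded there and thus converge at the rate $O(\eps)$. By Theorem~\ref{thm:BB}, the limit set consists of minimizers of \eqref{eq:LGW}. Finally, $L-L_\eps\le L-B(\pi_\eps)=O(\eps)$ because $B$ is Lipschitz.
\end{proof}

\section{Sharpness and Counterexamples}

All examples in this section come from one family of mm-spaces, on which three-marginal GW problems reduce to a minimization over two angles.

Let $\TT\subset\mathbb C$ be the unit circle with the arc-length metric and the uniform probability measure $\lambda$. Let $H$ be the space of triples of complex sequences, indexed by $l\in\mathbb Z$, that decay faster than every power of $|l|$. We equip sequences and triples with the real part $\langle\cdot,\cdot\rangle$ of the $\ell^2$ inner product and with the norm $|\cdot|$. For $z\in\TT$, the isometry $U_z$ multiplies the entries of index $l$ by $z^l$. For every smooth $\Phi\colon\TT\to\mathbb R$, there are rapidly decaying sequences $\Phi^\flat,\Phi^\sharp$ with
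\begin{equation}\label{eq:factor}
  -2\langle\Phi^\flat,U_a\Phi^\sharp\rangle=\Phi(a)\qquad\text{for all }a\in\TT .
\end{equation}
In terms of the Fourier coefficients, take $\Phi^\flat_l=c|\hat\Phi_l|^{1/2}$ and $\Phi^\sharp_l=-\hat\Phi_l/(2\Phi^\flat_l)$, where $0/0\coloneqq0$. Choosing $c>0$ large makes $|\Phi^\sharp|$ as small as we like.

Next, consider the compact set $T\coloneqq\{0\}\cup\{1/n:n\ge1\}$ with the probability measure $\tau$ that has mass $3/4$ at $0$ and mass $\tau_n\coloneqq1/(4n(n+1))$ at $1/n$. List the real and imaginary parts of the entries of $\xi\in H$ as $[\xi]_1,[\xi]_2,\dots$ in the order of increasing $|l|$. Define $k_\xi\colon T\times\TT\to\mathbb R$ by
\[
  k_\xi(1/n,z)\coloneqq\tau_n^{-1/2}[U_z\xi]_n,\qquad k_\xi(0,z)\coloneqq0 .
\]
By the rapid decay, $k_\xi$ is uniformly Lipschitz in $z$, and $|k_\xi(1/n,z)|=O(n^{-4})$ uniformly in $z$. Since $1/n$ has distance at least $1/(2n^2)$ from the rest of $T$, we get the first of the two relations
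\begin{equation}\label{eq:k}
  |k_\xi(t,z)-k_\xi(\tilde t,z)|\le C|t-\tilde t|^2,\qquad
  \int_T|k_\xi(t,z)-k_{\tilde\xi}(t,\tilde z)|^2\dx\tau(t)=|U_z\xi-U_{\tilde z}\tilde\xi|^2 .
\end{equation}
The second holds by definition.

On the disjoint union $W\coloneqq T\sqcup\TT$, put $m\coloneqq(\tau+\lambda)/2$. Given $\delta>0$, let $d_\xi$ be the Euclidean distance on $T$, the arc length on $\TT$, and
\[
  d_\xi(t,z)\coloneqq d_\xi(z,t)\coloneqq3+\delta k_\xi(t,z)\qquad\text{for }t\in T,\ z\in\TT .
\]
For small $\delta$, the function $\delta k_\xi$ is bounded by $1$ and is $1$-Lipschitz in each variable. Both parts of $W$ have diameter less than $4$, so $d_\xi$ is a metric, and $\WW(\xi)\coloneqq(W,d_\xi,m)$ is an mm-space. Note that $d_\xi$ is affine in $\xi$. Let $a\in\TT$ act on $W$ by rotating $\TT$ and fixing $T$, and let $\pi^{a,b}$ be the image of $m$ under $w\mapsto(w,aw,bw)$. By \eqref{eq:k}, we have under $\pi^{a,b}$ that
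\begin{equation}\label{eq:rot}
  \|d_{\xi_i}-d_{\xi_j}\|^2=\frac{\delta^2}{2}|U_{a_i}\xi_i-U_{a_j}\xi_j|^2
  \qquad\text{with }(a_1,a_2,a_3)=(1,a,b).
\end{equation}

\begin{lemma}[Reduction to Rotations]\label{lem:embed}
Let $\xi_1,\xi_2,\xi_3\in H$ and $c_{12},c_{13}>0$. For all sufficiently small $\delta$, the following holds for every $c_{23}\in[0,1]$. With
\[
  h(a,b)\coloneqq c_{12}|\xi_1-U_a\xi_2|^2+c_{13}|\xi_1-U_b\xi_3|^2+c_{23}|U_a\xi_2-U_b\xi_3|^2,
\]
we have
\[
  \min_{\pi\in\Pi(m,m,m)}\sum_{i<j}c_{ij}\|d_{\xi_i}-d_{\xi_j}\|_\pi^2=\frac{\delta^2}{2}\min_{\TT^2}h .
\]
Every minimizer $\pi$ satisfies $\pi(\TT^3)=1/2$, and $(z_2/z_1,z_3/z_1)$ minimizes $h$ for $\pi$-almost all $(z_1,z_2,z_3)\in\TT^3$.
\end{lemma}

\begin{proof}
We begin with two vectors $\xi,\tilde\xi$ and a plan $\pi\in\Pi(m,m)$. Put
\[
  \vartheta\coloneqq\pi(T\times\TT)=\pi(\TT\times T),\qquad
  \zeta\coloneqq\int_{T^2}|t-\tilde t|^2\dx\pi(t,\tilde t).
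\]
We claim that, for $\delta$ below a threshold independent of $\pi$,
\begin{equation}\label{eq:pair}
  \|d_\xi-d_{\tilde\xi}\|_\pi^2\ge\frac{\vartheta+\zeta}{32}
  +\delta^2\int_{\TT^2}|U_z\xi-U_{\tilde z}\tilde\xi|^2\dx\pi(z,\tilde z).
\end{equation}
Extend $k_\xi$ to $W^2$ symmetrically and by zero on $T^2\cup\TT^2$. At a pair of points $(w,\tilde w)$, $(w',\tilde w')$, we have $d_\xi-d_{\tilde\xi}=f+\delta g$ with
\[
  f=d_0(w,w')-d_0(\tilde w,\tilde w'),\qquad g=k_\xi(w,w')-k_{\tilde\xi}(\tilde w,\tilde w').
\]
We estimate the three terms of $\|f+\delta g\|^2$. The constants $C$ depend only on $\xi$ and $\tilde\xi$.

For the first term, we use M\'emoli's eccentricity bound \cite{Mem}. Let $\ecc(w)\coloneqq\int d_0(w,w')\dx m(w')$. On $T$, we have $\ecc\le2$, and $\tau(\{0\})=3/4$ implies $|\ecc(t)-\ecc(\tilde t)|\ge|t-\tilde t|/4$. On $\TT$, we have $\ecc\ge9/4$, since the mean arc length exceeds $3/2$. Jensen's inequality gives
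\[
  \|f\|^2\ge\int|\ecc(w)-\ecc(\tilde w)|^2\dx\pi(w,\tilde w)\ge\frac{\vartheta+\zeta}{16}.
\]
For the second term, suppose that $(w,\tilde w)$ and $(w',\tilde w')$ both lie in $T^2\cup\TT^2$. Then $g=0$ if they lie in the same part, and $f=0$ otherwise. Hence $|\langle f,g\rangle|\le C\vartheta$. For the third term,
\[
  \|g\|^2\ge2\int_{\TT^2}\int_{T^2}|k_\xi(t,z)-k_{\tilde\xi}(\tilde t,\tilde z)|^2\dx\pi(t,\tilde t)\dx\pi(z,\tilde z).
\]
By \eqref{eq:k}, replacing $\tilde t$ with $t$ changes the inner integral by at most $C\zeta$. The first marginal of $\pi|_{T^2}$ is $\tau/2$ minus a measure of mass $\vartheta$. So the inner integral is at least $\frac12|U_z\xi-U_{\tilde z}\tilde\xi|^2-C(\vartheta+\zeta)$. For small $\delta$, the three estimates add up to \eqref{eq:pair}.

Now let $\pi\in\Pi(m,m,m)$, and let $\bar\vartheta$ be the sum of the values $\vartheta$ of its $(1,2)$- and $(1,3)$-marginals. Then $1/2-\bar\vartheta\le\pi(\TT^3)\le1/2$. Summing \eqref{eq:pair} over the three pairs, we see that the objective is at least
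\[
  \frac{\delta^2}{2}\min h
  +\Bigl(\frac{\min\{c_{12},c_{13}\}}{32}-\delta^2\min h\Bigr)\bar\vartheta
  +\delta^2\int_{\TT^3}\Bigl(h\Bigl(\frac{z_2}{z_1},\frac{z_3}{z_1}\Bigr)-\min h\Bigr)\dx\pi .
\]
For small $\delta$, the coefficient of $\bar\vartheta$ is positive, uniformly in $c_{23}\in[0,1]$. By \eqref{eq:rot}, the plan $\pi^{a,b}$ has the value $\delta^2h(a,b)/2$. All assertions follow.
\end{proof}

\begin{theorem}[Optimal Constant]\label{thm:sharp}
Fix $N\ge3$, positive weights $\rho_1,\dots,\rho_N$ summing to one, $\eps>0$, and $0<K<1+\kappa\eps$. There are mm-spaces $\XX_1,\dots,\XX_N$ with a barycenter $\Sp$ such that, for $\XX=\XX_1$ and $\YY=\XX_2$,
\[
  L>KL_\eps\qquad\text{and}\qquad\liminf_{\eps'\to0}\frac{L-L_{\eps'}}{\eps'}>0 .
\]
\end{theorem}

\begin{proof}
Write $\alpha\coloneqq\rho_1$, $\beta\coloneqq\rho_2$, and $\rho\coloneqq1-\alpha-\beta>0$. We take $\XX_3=\dots=\XX_N$, so it suffices to consider three spaces with the weights $\alpha,\beta,\rho$. Let $\theta,\eta\in(0,1)$, and set
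\[
  t\coloneqq\frac{\theta}{1+\kappa\eps},\qquad a_0\coloneqq\ee^{-\ii\eps t/\alpha},\qquad b_0\coloneqq\ee^{\ii\eps t/\beta}.
\]
Let $\chi$ be the sequence with entry $1$ at $l=1$ and zeros elsewhere. For smooth functions $\Phi,\Psi$ chosen below, use \eqref{eq:factor} with $|\Phi^\sharp|^2,|\Psi^\sharp|^2\le\eta$, and define
\[
  \xi_X\coloneqq(\Phi^\sharp,0,\ee^{\ii\theta}\chi),\quad
  \xi_Y\coloneqq(0,\Psi^\sharp,\chi),\quad
  \xi_Z\coloneqq(\Phi^\flat,\Psi^\flat,0),\quad
  \xi_S\coloneqq\alpha\xi_X+\beta\xi_Y+\rho\xi_Z .
\]
The spaces are $\XX=\WW(\xi_X)$, $\YY=\WW(\xi_Y)$, $\XX_3=\WW(\xi_Z)$, and $\Sp=\WW(\xi_S)$, with $\delta$ small.

\emph{Choice of $\Phi$ and $\Psi$.} Put $u_a\coloneqq U_a\xi_X-\xi_X$ and $v_b\coloneqq U_b\xi_Y-\xi_Y$. The product
\[
  \langle u_a,v_b\rangle=\Real\bigl(\ee^{\ii\theta}(a-1)(\bar b-1)\bigr)
\]
does not depend on $\Phi$ and $\Psi$. At $(a_0,b_0)$, it equals $-4\sin\frac{\eps t}{2\alpha}\sin\frac{\eps t}{2\beta}\cos(\theta-\frac{\kappa\eps t}{2})<0$. Choose $r>0$ such that it is negative whenever $|a-a_0|<r$ and $|b-b_0|<r$. Since $-2\langle\xi_X,u_a\rangle=|u_a|^2$ and $-2\langle\xi_Y,v_b\rangle=|v_b|^2$, we have
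\begin{align*}
  \varphi(a)&\coloneqq-2\langle\xi_S,u_a\rangle-\alpha|u_a|^2
  =-2\beta\Real\bigl(\ee^{\ii\theta}(a-1)\bigr)+\rho\bigl(\Phi(a)-\Phi(1)\bigr),\\
  \psi(b)&\coloneqq-2\langle\xi_S,v_b\rangle-\beta|v_b|^2
  =-2\alpha\Real\bigl(\ee^{-\ii\theta}(b-1)\bigr)+\rho\bigl(\Psi(b)-\Psi(1)\bigr).
\end{align*}
We can therefore choose $\Phi$ and $\Psi$ such that
\[
  \varphi(a)=|a-1|^2\Bigl(\eta+\frac{|a-a_0|^2}{\eta r^2}\Bigr),\qquad
  \psi(b)=|b-1|^2\Bigl(\eta+\frac{|b-b_0|^2}{\eta r^2}\Bigr).
\]

\emph{The reference is a barycenter.} Apply Lemma~\ref{lem:embed} to $(\xi_Z,\xi_X,\xi_Y)$ with $(c_{12},c_{13},c_{23})=(\alpha\rho,\beta\rho,\alpha\beta)$. Up to an additive constant, $h(a,b)$ equals $-|\xi_S+\alpha u_a+\beta v_b|^2$, so
\[
  h(a,b)-h(1,1)=\alpha\varphi(a)+\beta\psi(b)-2\alpha\beta\langle u_a,v_b\rangle .
\]
This is non-negative if $|a-a_0|<r$ and $|b-b_0|<r$. Otherwise, $\varphi(a)\psi(b)\ge|a-1|^2|b-1|^2$, and hence
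\[
  \alpha\varphi(a)+\beta\psi(b)\ge2\sqrt{\alpha\beta}\,|a-1|\,|b-1|\ge2\alpha\beta\langle u_a,v_b\rangle .
\]
Thus the diagonal plan $\pi^{1,1}$ attains $V$. Since $d_\xi$ is affine in $\xi$, Theorem~\ref{thm:bary} shows that $\Sp$ is a barycenter and that the identity of $W$ induces optimal plans to $\XX$ and $\YY$.

\emph{The error.} Theorem~\ref{thm:main}(i) and \eqref{eq:rot} give $2L/\delta^2=|\xi_X-\xi_Y|^2\ge|\ee^{\ii\theta}-1|^2$. Testing \eqref{eq:Leps} with $\pi^{a,b}$ yields, for every $\eps'>0$,
\begin{equation}\label{eq:test}
  \frac{2L_{\eps'}}{\delta^2}\le|U_a\xi_X-U_b\xi_Y|^2
  +\frac{\alpha|u_a|^2+\varphi(a)+\beta|v_b|^2+\psi(b)}{\eps'} .
\end{equation}
Take $\eps'=\eps$ and $(a,b)=(a_0,b_0)$. As $\theta-\kappa\eps t=t$, the first term is at most $t^2+2\eta$. Moreover, $|u_{a_0}|^2\le(\eps t/\alpha)^2+4\eta$, $|v_{b_0}|^2\le(\eps t/\beta)^2+4\eta$, and $\varphi(a_0),\psi(b_0)\le4\eta$. We arrive at
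\[
  \frac{2L_\eps}{\delta^2}\le(1+\kappa\eps)t^2+\Bigl(2+\frac{12}{\eps}\Bigr)\eta
  =\frac{\theta^2}{1+\kappa\eps}+\Bigl(2+\frac{12}{\eps}\Bigr)\eta .
\]
Choosing first $\theta$ and then $\eta$ small gives $L>KL_\eps$.

Finally, keep these spaces fixed, and take $b=1$ and $a=\ee^{-\ii s}$ in \eqref{eq:test}. For $s,\eps'\in(0,1]$, we obtain $2(L-L_{\eps'})/\delta^2\ge2s\sin\theta-Cs^2/\eps'$ with a constant $C\ge1$. The choice $s=\eps'\sin\theta/C$ proves the second claim.
\end{proof}

Since $L-L_\eps\le2\sqrt L\,(\sqrt L-\sqrt{B(\pi_\eps)})$, the order $\eps$ in the displayed estimate of Theorem~\ref{thm:main}(ii) is optimal as well. We conclude by showing that a rate for a fixed reference requires some assumption on the spaces.

\begin{theorem}[No Rate and No Limit]\label{thm:slow}
Let $\omega\colon(0,1]\to(0,\infty)$ satisfy $\omega(\eps)\to0$ as $\eps\to0$. There are mm-spaces $\Sp,\XX,\YY$ such that
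\[
  \lim_{\eps\to0}\frac{L-L_\eps}{\omega(\eps)}=\infty,
\]
and such that no choice of solutions $\pi_\eps$ of \eqref{eq:MGW} converges weakly as $\eps\to0$.
\end{theorem}

\begin{proof}
Put $\Psi(b)\coloneqq|b-1|^2$ and $\Theta(a)\coloneqq-\Imag(a^2)$. Let $\Phi\ge0$ be a smooth function with zero set $\{1,-1\}$, to be constructed. With $\delta$ small, let $\Sp,\XX,\YY$ be the spaces $\WW(\xi)$ belonging to
\[
  \xi_S\coloneqq(\Phi^\flat,\Psi^\flat,0),\qquad
  \xi_X\coloneqq(\Phi^\sharp,0,\Theta^\sharp),\qquad
  \xi_Y\coloneqq(0,\Psi^\sharp,\Theta^\flat).
\]
Apply Lemma~\ref{lem:embed} with $c_{12}=c_{13}=1$ and $c_{23}\in\{0,\eps\}$. By \eqref{eq:factor}, for $\eps\in(0,1]$,
\[
  L_\eps=\frac{\delta^2}{2}\Bigl(|\xi_X|^2+|\xi_Y|^2+\min_{\TT^2}\ell_\eps^\Phi\Bigr),
  \qquad
  \ell_\eps^\Phi(a,b)\coloneqq\frac{\Phi(a)+\Psi(b)}{\eps}+\Theta(a/b),
\]
and for $c_{23}=\eps$, the functions $h$ and $\ell_\eps^\Phi$ have the same minimizers. By compactness, $\min\ell_\eps^\Phi\to\Theta(\pm1)=0$. Since $L_\eps\to L$, we conclude that
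\begin{equation}\label{eq:model}
  L-L_\eps=-\frac{\delta^2}{2}\min\ell_\eps^\Phi .
\end{equation}

\emph{Construction of $\Phi$.} Choose $1\ge t_1>t_2>\dots$ tending to zero with $\omega\le k^{-2}$ on $(0,t_k]$. Set
\[
  a_k\coloneqq(-1)^k\ee^{\ii/(2k)},\qquad K_k\coloneqq\{1,-1\}\cup\{a_j:j\ge k\}.
\]
The sets $K_k$ are closed and decrease to $\{1,-1\}$. As $\Theta(a_j)=-\sin(1/j)$, the point $a_k$ is the only minimizer of $\Theta$ on $K_k$. Every closed subset of $\TT$ is the zero set of a smooth non-negative function. We choose such functions $q_k$ with zero sets $K_k$ inductively, starting from an arbitrary $q_1$.

Given $q_1,\dots,q_k$, the sum $\Phi_k\coloneqq q_1+\dots+q_k$ has zero set $K_k$. By compactness, the minimizers of $\ell_\eps^{\Phi_k}$ tend to $(a_k,1)$ as $\eps\to0$. Pick $\eps_k\le1/k$ such that all minimizers of $\ell_{\eps_k}^{\Phi_k}$ satisfy
\begin{equation}\label{eq:near}
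  |a-a_k|<1/k .
\end{equation}
The minimum over the compact set where \eqref{eq:near} fails is then strictly larger than the global one. So there is $\eta_k\in(0,t_{k+1}/(4k)]$ such that all minimizers still satisfy \eqref{eq:near} when $\Phi_k$ is changed by at most $\eta_k$ in the uniform norm. Scale $q_{k+1}$ so that $\|q_{k+1}\|_{C^k}\le2^{-k}\min_{j\le k}\eta_j$. Then $\Phi\coloneqq\sum_kq_k$ is smooth with zero set $\{1,-1\}$, and $0\le\Phi-\Phi_k\le\eta_k$ for all $k$.

\emph{No rate.} Let $\eps\in(t_{k+1},t_k]$. Since $\Phi(a_k)\le\eta_k$, we have
\[
  \min\ell_\eps^\Phi\le\ell_\eps^\Phi(a_k,1)\le\frac1{4k}-\sin\frac1k\le-\frac1{2k}.
\]
By \eqref{eq:model}, $L-L_\eps\ge\delta^2/(4k)\ge k\delta^2\omega(\eps)/4$, and $k\to\infty$ as $\eps\to0$.

\emph{No limit.} Consider the continuous function $f$ on $W^3$ that equals $\Real(z_2/z_1)$ on $\TT^3$ and vanishes elsewhere. By Lemma~\ref{lem:embed} and \eqref{eq:near}, every solution for the parameter $\eps_k$ satisfies
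\[
  \Bigl|\int f\dx\pi_{\eps_k}-\frac{(-1)^k}{2}\Bigr|\le\frac1k .
\]
Hence $(\pi_{\eps_k})_k$ does not converge weakly.
\end{proof}

\begin{remark}
Measure-preserving isometries of the three spaces map solutions of \eqref{eq:MGW} to solutions. The oscillation in Theorem~\ref{thm:slow} therefore cannot be removed by applying isometries, in contrast to Theorem~\ref{thm:main}(iii).
\end{remark}

\end{document}
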